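# How many data sets does fixed design regression need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is observed through several fixed design data sets which differ in size, noise level and systematic error. Real data (noisy but unbiased) and artificial data (noise-free but biased) are the extreme cases. We determine how much can be lost by using only the best $k$ data sets. If the function has $p$ derivatives in $L_q$ and all data together give minimax risk $R$, then the best $k$ data sets give risk at most of order $R^{4pk/(4pk+(2-q)_+)}$. We prove a form of this bound which is sharp including its logarithmic factor. Thus one data set always suffices if $q\ge2$, and no fixed number suffices if $q<2$. Monotone functions behave like the case $p=q=1$. For them, $n$ real and $n^{2/3}$ accurate artificial observations give the rate $n^{-2/3}$ separately and $n^{-5/6}$ together. The latter rate is attained by a least squares estimate with data-driven weights.

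*AMS classification:* Primary 62G08; secondary 62C20, 62G20.

*Key words and phrases:* Artificial data, fixed design regression, isotonic regression, minimax rate, weighted least squares.

## 1 Introduction

Suppose that a function $m:[0,1]\to\mathbb R$ is to be estimated from $n$ real observations
$$Y_i=m(i/n)+W_i\qquad(i=1,\dots,n)$$
with independent centered errors, and from $N_n$ artificial observations $\hat Y_i$ satisfying
$$\frac1{N_n}\sum_{i=1}^{N_n}|\hat Y_i-m(i/N_n)|^2\le\Delta_n^2 .$$
Furer, Kohler and Krzyżak (2012) proposed to minimize
$$\frac{w^{(n)}}{n}\sum_{i=1}^n|f(i/n)-Y_i|^2+\frac{1-w^{(n)}}{N_n}\sum_{i=1}^{N_n}|f(i/N_n)-\hat Y_i|^2\tag{1}$$
over a set of functions $f$. From their bound on the $L_2$ error they concluded that the optimal rate is reached with $w^{(n)}=0$ or $w^{(n)}=1$, that is, by discarding one of the two data sets.

### 1.1 The price of discarding data sets

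We ask whether this is a property of the estimation problem or only of the bound. More generally, earlier experiments may supply several data sets of different quality. *How many of them does the optimal rate need, and how much can be lost by keeping only $k$?*

All our data sets are spread evenly over $[0,1]$ and measure the same function, so one might expect the best of them to determine the rate. The following heuristic shows why this can fail. Let $m$ be monotone and let $\Delta_n=0$. The worst case for the artificial data is one large jump between two design points, but the real data locate such a jump easily. The worst case for the real data consists of $n^{1/3}$ small jumps, which the artificial data locate well. To hide from both data sets, $m$ needs an intermediate number of jumps, and then the error is smaller than in either worst case.

We turn this observation into a sharp inequality for any number of data sets. It confirms the conclusion of Furer, Kohler and Krzyżak for $(p,C)$-smooth functions of integer order. It also shows that the conclusion fails by a power of $n$ for certain classes of Lipschitz continuous functions and for monotone functions. Monotonicity is a natural assumption for the fatigue curves which motivated their work.

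### 1.2 Discussion of related results

For one unbiased data set, DeVore et al. (2025) found the joint dependence of the minimax risk over Besov classes on sample size and noise level. For our smoothness classes this is formula (7) below with $\Delta_j=0$. The value $q=2$ is familiar as the threshold below which linear estimates are suboptimal, cf. Donoho and Johnstone (1998) and Nemirovski (2000). Weighted combinations of real and surrogate data are also studied by Jain, Montanari and Sasoglu (2024).

Several recent papers show that two samples can give a faster rate than either sample alone. In Schmidt-Hieber and Zamolodtchikov (2022) and Zhou and Yang (2025) the gain comes from design densities whose ratio is unbounded. In Wu et al. (2026) it comes from covariance spectra with different decay. In the super-acceleration of Cai and Pu (2024) the two regression functions have different smoothness. Xiang, Zhou and Yang (2026) state a joint rate of the form $(nN)^{-1/2}$ when one sample observes the integral of the other regression function. They point out that over Hölder classes there is no gain for a common regression function and comparable designs.

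None of these mechanisms is present here. We know of no earlier result on faster joint rates for equidistant designs and a common regression function, nor of a sharp bound on the loss from using $k$ data sets.

Our proofs use several known tools. These are the adaptive partitions of Birman and Solomyak (1967), a prescribed number of terms on each scale as in Birgé and Massart (2000), and minimization of a multiscale residual norm as in Nemirovski (2000). For isotonic regression we combine the min-max formula with Doob's inequality, as does Zhang (2002).

### 1.3 Outline

Section 2 states the sharp inequality, the minimax rate behind it and the estimates which attain this rate. Section 3 returns to one real and one artificial data set. The theorems are proven in Section 4.

## 2 Main results

We observe $K$ data sets
$$Y_{j,i}=m(x_{j,i})+b_{j,i}+\sigma_jW_{j,i}\qquad(j=1,\dots,K,\ i=1,\dots,N_j),$$
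where the $W_{j,i}$ are independent and standard normal and $\sigma_j\ge0$. The known design points and the unknown deterministic errors $b_{j,i}$ satisfy
$$x_{j,i}\in\Big[\frac{i-1}{N_j},\frac i{N_j}\Big],\qquad\frac1{N_j}\sum_{i=1}^{N_j}b_{j,i}^2\le\Delta_j^2 .\tag{2}$$
Real data have $\Delta_j=0$ and artificial data have $\sigma_j=0$. Put $\tau_j=\sigma_j^2/N_j$.

**Definition 1.** Throughout, $\mathcal F$ is one of the following classes.

a) For $p\in\mathbb N$ and $1\le q\le\infty$, the class $\mathcal F_{p,q}$ consists of all $f:[0,1]\to[-1,1]$ with absolutely continuous $f^{(p-1)}$ and $\|f^{(p)}\|_{L_q}\le1$. Here we set $\kappa=1$.

b) The class $\mathcal F_{\rm mon}$ consists of all nondecreasing $f:[0,1]\to[0,1]$. Here we set $p=q=1$ and $\kappa=0$.

Let $\|\cdot\|$ be the norm of $L_2[0,1]$. For nonempty $S\subseteq\{1,\dots,K\}$ define
$$R(S)=\inf_{\hat m}\ \sup_{m\in\mathcal F,\ b}\mathbf E\|\hat m-m\|^2,$$
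where $\hat m$ uses only the data sets in $S$ and $b$ ranges over (2). We compare
$$R=R(\{1,\dots,K\})\qquad\text{and}\qquad R_k=\min_{1\le|S|\le k}R(S)\qquad(1\le k\le K).$$
Clearly $R\le R_k\le1$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\mathcal F$ and $K$.

**Theorem 1.** *For $0<r\le1$ set*
$$\Psi_k(r)=r\cdot\Big(r^{1/(2p)}\log^\kappa(e/r)\Big)^{(2-q)_+/(2k)}.$$

*a) For all $N_j,\sigma_j,\Delta_j$ and all designs satisfying (2),*
$$R\gtrsim\Psi_k(R_k).\tag{3}$$
*In particular,*
$$R_k\lesssim R^{\,4pk/(4pk+(2-q)_+)}.\tag{4}$$

*b) Let $q<2$ and $k\in\mathbb N$. For every sufficiently small $r>0$ there are $K=k+1$ data sets with equidistant designs and $\Delta_1=\dots=\Delta_K=0$ such that*
$$R_k\asymp r\qquad\text{and}\qquad R\asymp\Psi_k(r).$$

**Remark 1.** a) For $q\ge2$ we get $R_1\asymp R$, so the best single data set always gives the optimal rate.

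b) For $q<2$ no fixed number of data sets has this property. In part b), removing any one of the $k+1$ data sets worsens the exponent of the rate.

c) The gain is nevertheless limited, since $R\gtrsim R_1^{5/4}$ for every class in Definition 1 and every fixed $K$. The largest possible gain over the best single data set already occurs with two data sets.

Theorem 1 rests on an explicit formula for the minimax rate. Put
$$a=(2/q-1)_+\in[0,1],\qquad\gamma=2p-a\ge1 .$$
On $\mathcal T=\{(M,\ell)\in\mathbb R^2:1\le\ell\le M\}$ define
$$G(M,\ell)=M^{-\gamma}\ell^{-a},\qquad H(M,\ell)=\ell\cdot\log^\kappa(eM/\ell).$$
The function $H$ is nondecreasing in both arguments. With $\min\emptyset=\infty$, let
$$\rho(S)=\sup_{(M,\ell)\in\mathcal T}\min\Big\{G(M,\ell),\ \min_{j\in S:\,N_j\ge M}\big(\Delta_j^2+\tau_jH(M,\ell)\big)\Big\}\in(0,1].\tag{5}$$
Thus $\rho(S)\le r$ holds if and only if
$$\text{whenever }G(M,\ell)>r,\text{ some }j\in S\text{ has }N_j\ge M\text{ and }\Delta_j^2+\tau_jH(M,\ell)\le r.\tag{6}$$

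**Theorem 2.** *For every nonempty $S$ we have $R(S)\asymp\rho(S)$. In particular,*
$$R(\{j\})\asymp\min\big\{1,\ \Delta_j^2+N_j^{-\gamma}+\tau_j^{2p/(2p+1)}\big\}.\tag{7}$$

**Remark 2.** Think of $\ell$ bumps of width $1/M$. The class allows them a total squared norm of order $G(M,\ell)$. They escape data set $j$ if they fit between its design points, if they can be blamed on its systematic error, or if they drown in its noise.

We turn to the estimates. Let $\rho_0(S)$ be the value of (5) when all $\Delta_j$ are replaced by zero, and let $N_S=\max_{j\in S}N_j$. For $\mathcal F_{\rm mon}$ we use any measurable version of the weighted least squares estimate
$$m_S=\arg\min_{f\in\mathcal F_{\rm mon}}\sum_{j\in S}w_j\sum_{i=1}^{N_j}|f(x_{j,i})-Y_{j,i}|^2,\qquad w_j=\frac1{\sigma_j^2+1/N_S}.\tag{8}$$
For $\mathcal F_{p,q}$ the estimate $m_S$ is defined in Subsection 4.4. In both cases $m_S$ takes values in $\mathcal F$. It depends on the $\sigma_j$, but not on the $\Delta_j$.

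**Theorem 3.** *a) For all $m\in\mathcal F$ and all $b$ satisfying (2),*
$$\mathbf E\|m_S-m\|^2\lesssim\rho_0(S)+\sum_{j\in S}\Delta_j^2 .\tag{9}$$

*b) Assume that $\Delta_1=0$ and that $N_1=n$ is even. Compute all $m_S$ without the observations $Y_{1,i}$ with odd $i$. Let $\bar m$ be the one with the smallest sum of squared residuals on these observations. Then*
$$\mathbf E\|\bar m-m\|^2\lesssim R+\frac{1+\sigma_1^2}{n}.$$

## 3 Application to real and artificial data

Let $K=2$, with $(N_1,\sigma_1,\Delta_1)=(n,1,0)$ and $(N_2,\sigma_2,\Delta_2)=(N_n,0,\Delta_n)$. By (7), the better of the two data sets gives
$$R_1\asymp\min\{n^{-2p/(2p+1)},\ \Delta_n^2+N_n^{-\gamma}\}.$$

**Corollary 1.** *Let $q<2$ and $N_n=\lceil n^\alpha\rceil$, where $1/(2p+1)<\alpha<1/\gamma$. For large $n$, with constants which may also depend on $\alpha$,*
$$R\asymp\min\Big\{n^{-2p/(2p+1)},\ \Delta_n^2+N_n^{-\gamma q/2}\Big(\frac{\log^\kappa n}{n}\Big)^{1-q/2}\Big\}.$$
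*For even $n$ the estimate $\bar m$ attains this rate without knowledge of $\Delta_n$.*

**Proof.** Write $N=N_n$, $\rho=\rho(\{1,2\})$ and $\ell^*=(nN^{-\gamma}/\log^\kappa n)^{q/2}$. For some $\epsilon>0$ and all large $n$ we have $1\le\ell^*\le N^{1-\epsilon}$. Hence
$$s:=G(N,\ell^*)=\frac{\ell^*\log^\kappa n}{n}\asymp\frac{H(N,\ell^*)}n,$$
and $s$ is the term added to $\Delta_n^2$ in the assertion.

Let $G(M,\ell)>s$. If $M\le N$, the inner minimum in (5) is at most $\Delta_n^2$. If $M>N$, then $M^{-\gamma}>s\ge1/n$ gives $M\le n$, and Lemma 1 a) below gives $H(M,\ell)/n\lesssim s$. So $\rho\lesssim\Delta_n^2+s$. Also $\rho\lesssim n^{-2p/(2p+1)}$ by (7).

Conversely, the point $(2N,\ell^*)$ gives $\rho\gtrsim s$, and the point $M=\ell=n^{1/(2p+1)}$ gives $\rho\ge\min\{n^{-2p/(2p+1)},\Delta_n^2\}$. Now apply Theorems 2 and 3 b), using $s\ge1/n$. □

Table 1 gives two examples. Its entries hold whenever $\Delta_n^2$ is at most the rate in the last column.

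| class | $N_n$ | real data only | artificial data only | both |
|---|---|---|---|---|
| $\mathcal F_{\rm mon}$ | $n^{2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-5/6}$ |
| $\mathcal F_{2,1}$ | $n^{4/15}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-9/10}\sqrt{\log n}$ |

Table 1: Minimax rates. Both rows attain (3) with $k=1$.

**Remark 3.** a) The functions in $\mathcal F_{2,1}$ are uniformly Lipschitz continuous. So the second row satisfies the assumption on $m$ in Theorem 1 of Furer, Kohler and Krzyżak (2012).

b) For $N_n\le n$, the estimate (8) with $S=\{1,2\}$ is their estimate (1) over $\mathcal F_{\rm mon}$ with
$$w^{(n)}=\frac{n}{n+(n+1)N_n}.$$
All real observations together thus receive about the weight of one artificial observation. In the first row of Table 1 this weight gives $n^{-5/6}$, while neither $w^{(n)}=0$ nor $w^{(n)}=1$ can improve on $n^{-2/3}$.

## 4 Proofs

### 4.1 A deterministic lemma

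**Lemma 1.** *a) Let $(M,\ell),(M',\ell')\in\mathcal T$ satisfy $t=M/M'\ge1$ and $G(M,\ell)>G(M',\ell')$. Then*
$$H(M,\ell)\le\frac{1+2\log t}{t}\,H(M',\ell')\le2H(M',\ell').$$

*b) Let $(M_0,\ell_0),\dots,(M_k,\ell_k)\in\mathcal T$ satisfy $\ell_0=M_0$, $\ell_k=1$ and $G(M_i,\ell_i)\le r$ for all $i$. Suppose that $j_1,\dots,j_k$, not necessarily distinct, satisfy*
$$N_{j_i}\ge M_i,\qquad\Delta_{j_i}^2+\tau_{j_i}H(M_{i-1},\ell_{i-1})\le r\qquad(i=1,\dots,k).$$
*Then $\rho(\{j_1,\dots,j_k\})\le2r$.*

**Proof.** a) We have $(\ell'/\ell)^a>t^\gamma\ge t\ge1$. Since $0\le a\le1$, this implies $\ell<\ell'/t$. Hence
$$H(M,\ell)\le H(M,\ell'/t)=\frac{\ell'}t\log^\kappa(et^2M'/\ell'),$$
and the assertion follows.

b) Let $G(M,\ell)>r$. Then $M^{-\gamma}>r\ge M_k^{-\gamma}$, so there is a smallest $i\ge1$ with $M\le M_i$. For this $i$ we have $N_{j_i}\ge M$. If $M\ge M_{i-1}$, part a) gives $H(M,\ell)\le2H(M_{i-1},\ell_{i-1})$. Otherwise $i=1$ and $H(M,\ell)\le M\le H(M_0,\ell_0)$. In both cases $\Delta_{j_i}^2+\tau_{j_i}H(M,\ell)\le2r$. □

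### 4.2 Integrals and averages

Comparing $f(x)$ with $f(x_{j,i})$ on each cell in (2) gives
$$\Big|\int_0^1f(x)\,dx-\frac1{N_j}\sum_{i=1}^{N_j}f(x_{j,i})\Big|\le\frac{{\rm TV}(f)}{N_j},\tag{10}$$
where ${\rm TV}$ denotes total variation. In particular, the number of points $x_{j,i}$ in an interval $I\subseteq[0,1]$ differs from $N_j|I|$ by at most $2$.

Put $\|z\|_{j,I}^2=N_j^{-1}\sum_{i:\,x_{j,i}\in I}z_i^2$, identifying functions with their values at the design points. Let $\Pi_{j,I}$ be the corresponding orthogonal projection onto the polynomials of degree less than $p$.

**Lemma 2.** *There is $c_0\ge2$, depending only on $p$, with the following property. Let $g\in\mathcal F_{p,q}$ and $\mu(I)=\int_I|g^{(p)}|^{\min\{q,2\}}$. If $N_j|I|\ge c_0$, then*
$$\int_Ig^2\le4\|\Pi_{j,I}g\|_{j,I}^2+18\,|I|^\gamma\mu(I)^{1+a}.$$

**Proof.** For polynomials $P$ of degree less than $p$, equivalence of norms and scaling give ${\rm TV}(P^21_I)\lesssim|I|^{-1}\int_IP^2$. By (10), $\int_IP^2\le2\|P\|_{j,I}^2$ if $c_0$ is large enough. Moreover, $I$ contains at most $2N_j|I|$ of the points $x_{j,i}$.

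Let $P$ be the Taylor polynomial of $g$ of degree $p-1$ at the left end of $I$, and let $\delta=\sup_I|g-P|$. Then $\delta\le|I|^{p-1}\int_I|g^{(p)}|$, so Hölder's inequality gives $|I|\delta^2\le|I|^\gamma\mu(I)^{1+a}$. Finally,
$$\Big(\int_Ig^2\Big)^{1/2}\le\sqrt2\,\|P\|_{j,I}+|I|^{1/2}\delta\le\sqrt2\,\|\Pi_{j,I}g\|_{j,I}+3|I|^{1/2}\delta.\qquad\square$$

### 4.3 Proof of Theorem 3 a) for monotone functions

Write $\rho_0=\rho_0(S)$ and $r=2\rho_0$. Taking $\ell=1$ and $M\downarrow N_S$ in (5) shows $\rho_0\ge1/N_S$. Let ${\rm Av}_{[u,v]}$ denote the average, with weights $w_j$, over all observations from $S$ whose design points lie in $[u,v]$.

Let $\hat f$ be the weighted least squares fit over all nondecreasing functions. At a design point $z$ it equals $\min_{v\ge z}\max_{u\le z}{\rm Av}_{[u,v]}(Y)$. Its residuals have weighted sum zero on each level set of $\hat f$, and nonpositive weighted inner product with each nondecreasing function (Robertson, Wright and Dykstra (1988), Chapter 1). Hence its truncation $\bar f$ to $[0,1]$ satisfies
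$$\langle Y-\bar f,f-\bar f\rangle=\langle Y-\hat f,f\rangle+\langle\hat f-\bar f,f-\bar f\rangle\le0\qquad(f\in\mathcal F_{\rm mon}).$$
So $m_S=\bar f$ at the design points. If $[x,x+h]\subseteq[0,1]$ contains a design point, we apply the min-max formula at the first such point and obtain
$$(m_S(x)-m(x))_+\le m(x+h)-m(x)+\max_{u\le x}|{\rm Av}_{[u,x+h]}(b)|+\max_{u\le x}|{\rm Av}_{[u,x+h]}(\sigma W)|.\tag{11}$$

*In the first step* we bound the systematic error. Consider the step function which equals $|b_{j,i}|$ on the $i$-th cell in (2), and let $b_j^*$ be its uncentered Hardy–Littlewood maximal function. The maximal operator is bounded on $L_2$ (Stein (1970), Chapter I), so $\int_0^1(b_j^*)^2\lesssim\Delta_j^2$.

The points of data set $j$ in $[u,x+h]$, if there are any, have consecutive indices $i_1,\dots,i_2$, and $x$ lies in one of the cells $i_1-1,\dots,i_2+1$. So the mean of the corresponding $|b_{j,i}|$ is at most $3b_j^*(x)$. Since $|{\rm Av}_{[u,x+h]}(b)|$ is at most a convex combination of these means, it is at most $3\max_{j\in S}b_j^*(x)$.

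*In the second step* we bound the noise. Let $\sqrt r\le t<1$, $h=4r/t$ and $x+h\le1$. The point $(t/r,1/t)$ lies in $\mathcal T$, and $G$ equals $r>\rho_0$ there. By (6), some $j\in S$ has $N_j\ge t/r$ and $\tau_j\le t\rho_0$. Therefore
$$\frac1{N_jw_j}=\tau_j+\frac1{N_jN_S}\le t\rho_0+\frac rt\rho_0\le tr .$$
The interval $[x,x+h]$ contains at least $N_jh-2\ge N_jh/2$ points of this data set. Its total weight $V$ is thus at least $h/(2tr)=2/t^2$.

Order the observations in $[0,x+h]$ from right to left. The partial sums of the $w_j\sigma_jW_{j,i}$ form a martingale. Its variance is at most the accumulated weight, because $w_j\sigma_j^2\le1$. Applying Doob's $L_2$ inequality on each range where the accumulated weight lies in $[2^\nu V,2^{\nu+1}V)$ gives
$$\mathbf E\max_{u\le x}|{\rm Av}_{[u,x+h]}(\sigma W)|^2\le\sum_{\nu\ge0}\frac{4\cdot2^{\nu+1}V}{(2^\nu V)^2}=\frac{16}V\le8t^2 .$$

Extend $m$ by the value $2$ on $(1,\infty)$. For every $x\in[0,1]$ and $t\ge\sqrt r$ we now have
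$$m(x+4r/t)-m(x)\le t\quad\Longrightarrow\quad\mathbf E(m_S(x)-m(x))_+^2\lesssim t^2+\sum_{j\in S}b_j^*(x)^2.\tag{12}$$
For $t\ge1$ this is trivial. For $t<1$ the hypothesis forces $x+4r/t\le1$, so (11) applies.

*In the third step* we choose $t$ depending on $x$. For $d\in\mathbb Z$ put $t_d=4r2^d$, and let $d_0$ be the smallest integer with $t_{d_0}\ge\sqrt r$. Let $d(x)$ be the smallest $d\ge d_0$ with $m(x+2^{-d})-m(x)\le t_d$.

Call a dyadic interval $I=[u,u+2^{-d})\subset[0,\infty)$ with $d\ge d_0$ *heavy* if $m(u+2^{-d})-m(u)>t_d/2$, and write $t_I=t_d$. There are finitely many heavy intervals, and each contains a minimal one. The values $t_I$ of all heavy intervals containing a given minimal interval $I'$ add up to at most $2t_{I'}$. The minimal intervals are disjoint, and $m$ increases by at most $2$ in total. Hence
$$\sum_{I\text{ heavy}}t_I\le2\sum_{I'\text{ minimal}}t_{I'}\le8 .$$
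If $d(x)=d+1>d_0$, then the dyadic interval of length $2^{-d}$ containing $x$ is heavy, or its right neighbour is. Since $t_I|I|=4r$, we get
$$\int_0^1t_{d(x)}^2\,dx\le t_{d_0}^2+\sum_{I\text{ heavy}}(2t_I)^2\cdot2|I|\le4r+32r\cdot8 .$$

Integrating (12) with $t=t_{d(x)}$ proves (9) for the positive part of the error. The reflection $x\mapsto1-x$, $m\mapsto1-m$ preserves the model and gives the bound for the negative part. □

### 4.4 Proof of Theorem 3 a) for smooth functions

Write $\rho_0=\rho_0(S)$ and $r=(2c_0)^\gamma\rho_0$. If $r\ge1$, take $m_S=0$. Assume now that $r<1$.

*In the first step* we define the estimate. Let $L_d$ be the largest integer in $\{1,\dots,2^d\}$ with $G(2^d,L_d)>r$. It exists exactly for $d$ in some finite range $0,\dots,d^*$. Put $H_d=H(2^d,L_d)$. Since $G(2c_02^d,L_d)>\rho_0$, (6) provides $j(d)\in S$ with
$$N_{j(d)}\ge c_02^{d+1},\qquad\tau_{j(d)}H_d\le\rho_0.\tag{13}$$

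Let $\mathcal P$ be the set of partitions of $[0,1)$ into dyadic intervals of lengths $2^{-d-1}$, $0\le d\le d^*$, which contain at most $2L_d$ intervals of length $2^{-d-1}$ for each $d$. For an interval $I$ of this length write $j(I)=j(d)$. On arrays $z=(z_{j,i})$ define a seminorm by
$$\|z\|_*^2=\max_{\pi\in\mathcal P}\sum_{I\in\pi}\|\Pi_{j(I),I}\,z_{j(I),\cdot}\|_{j(I),I}^2 .$$
Fix a sequence which is dense in $\mathcal F$ for the supremum norm. Let $m_S$ be its first element satisfying
$$\|Y-m_S\|_*\le\inf_{f\in\mathcal F}\|Y-f\|_*+\sqrt{\rho_0}.$$
Then $g=(m_S-m)/2$ belongs to $\mathcal F$, and
$$\|g\|_*\le\|b\|_*+\|\sigma W\|_*+\sqrt{\rho_0}.\tag{14}$$
The intervals of a partition are disjoint, so $\|b\|_*^2\le\sum_{j\in S}\Delta_j^2$.

*In the second step* we show
$$\|g\|^2\le4\|g\|_*^2+18r.\tag{15}$$
The measure $\mu$ of Lemma 2 has total mass at most one. Start with the two halves of $[0,1)$, and keep bisecting every interval with $|I|^\gamma\mu(I)^a>r$, where $0^0=1$. If $L\ge1$ intervals of length $2^{-d}$ are bisected, one of them has $\mu(I)\le1/L$. This gives $G(2^d,L)>r$, so $d\le d^*$ and $L\le L_d$. The procedure therefore ends with a partition in $\mathcal P$. Each of its intervals satisfies $|I|^\gamma\mu(I)^{1+a}\le r\mu(I)$. By (13), Lemma 2 applies to each of them, and summation yields (15).

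*In the third step* we bound the noise. For fixed $d$, the variables
$$\xi_I=N_{j(d)}\|\Pi_{j(d),I}W_{j(d),\cdot}\|_{j(d),I}^2\qquad(I\text{ dyadic},\ |I|=2^{-d-1})$$
are independent and chi-squared with at most $p$ degrees of freedom. Thus $\mathbf Ee^{\xi_I/4}\le2^{p/2}$. By Jensen's inequality, the expected maximum of all sums of $2L_d$ of them is at most
$$4\log\Big(\binom{2^{d+1}}{2L_d}2^{pL_d}\Big)\lesssim H_d .$$
Hence $\mathbf E\|\sigma W\|_*^2\lesssim\sum_d\tau_{j(d)}H_d$.

We claim that every nonempty set $D$ of levels satisfies $\sum_{d\in D}H_d\lesssim\max_{d\in D}H_d$. The levels with $L_d=2^d$ have $H_d=2^d$ and contribute a geometric sum. If there are other levels in $D$, let $d'$ be the smallest of them. Then $G(2^{d'},L_{d'}+1)\le r<G(2^d,L_d)$ for all $d\in D$. For $d\ge d'$ and $t=2^{d-d'}$, Lemma 1 a) gives
$$H_d\le\frac{1+2\log t}{t}H(2^{d'},L_{d'}+1)\le2\,\frac{1+2\log t}{t}\,H_{d'} .$$
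These factors are summable, which proves the claim.

Applying the claim to the sets $\{d:j(d)=j\}$ and using (13), we get $\mathbf E\|\sigma W\|_*^2\lesssim\rho_0$. Together with (14) and (15) this proves (9). □

### 4.5 Proof of Theorem 2

*Upper bound.* We may assume $\rho(S)<1$. Let $S'=\{j\in S:\Delta_j^2\le\rho(S)\}$. Every index supplied by (6) with $r=\rho(S)$ lies in $S'$. Hence $\rho_0(S')\le\rho(S)$, and $S'$ is nonempty because $G(1,1)=1$. By (9),
$$\mathbf E\|m_{S'}-m\|^2\lesssim\rho(S).\tag{16}$$

*Lower bound.* Fix $(M,\ell)\in\mathcal T$ and let $v$ be the corresponding minimum in (5). We show $R(S)\gtrsim v$, and may assume $v>0$. If $q\ge2$ we may also assume $\ell=M$, since $G$ does not depend on $\ell$.

Divide $[0,1]$ into $B=\lceil(K+5)M\rceil$ open cells of equal length. The data sets with $N_j<M$ have fewer than $KM$ design points in total. So at least $5M$ cells contain none of these points, and we call them free. Put $L=\lfloor\ell\rfloor$ and $\eta^2=\epsilon vB/L$, where $\epsilon>0$ is a small constant. We construct functions
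$$m_\omega=m_0+\sum_{\nu=1}^L\psi_{\nu,\omega_\nu},\qquad\omega\in\{1,\dots,J\}^L .$$

For $\mathcal F_{p,q}$ let $m_0=0$ and $J=\lceil4M/\ell\rceil$, so that $LJ\le5M$. Fix a nonzero $C^\infty$ function $\varphi$ with values in $[0,1]$ and support in $(0,1)$. Choose $LJ$ distinct free cells with left endpoints $z_{\nu,t}$, and set $\psi_{\nu,t}(x)=\eta\,\varphi(B(x-z_{\nu,t}))$. Then $\eta^2\lesssim\epsilon M^{1-\gamma}\le\epsilon$ and
$$\|m_\omega^{(p)}\|_{L_q}^2\lesssim\epsilon vB^{2p}(L/B)^{2/q-1}\lesssim\frac{\epsilon v}{G(M,\ell)}\le\epsilon .$$

For $\mathcal F_{\rm mon}$ let $J=4$. Choose $L$ free cells with left endpoints $z_\nu$, and set
$$m_0=\eta\sum_{\nu=1}^L1_{[z_\nu+1/B,\,1]},\qquad\psi_{\nu,t}=\eta\,1_{[z_\nu+t/(5B),\,z_\nu+1/B)} .$$
Then $m_\omega$ is nondecreasing, with $L$ jumps of height $\eta$, and $(L\eta)^2=\epsilon vBL\lesssim\epsilon$.

In both cases $m_\omega\in\mathcal F$ for small $\epsilon$, different $\nu$ use different cells, $J\ge4$, and
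$$H(M,\ell)\lesssim L\log J,\qquad\|\psi_{\nu,t}-\psi_{\nu,t'}\|^2\gtrsim\epsilon v/L\quad(t\ne t').\tag{17}$$
If $N_j\ge M$, a cell contains at most $N_j/B+2\lesssim N_j/B$ points of data set $j$. Hence
$$\frac1{N_j}\sum_i\psi_{\nu,t}(x_{j,i})^2\lesssim\epsilon v/L .\tag{18}$$

For $j\in S$ with $N_j\ge M$ and $\Delta_j^2\ge v/2$, choose $b_{j,i}=m_0(x_{j,i})-m_\omega(x_{j,i})$. By (18) this satisfies (2) for small $\epsilon$. Set all other $b_{j,i}$ to zero. Neither these data sets nor those with $N_j<M$ depend on $\omega$. Every remaining $j\in S$ satisfies $\tau_jH(M,\ell)\ge v/2$.

Fix $\nu$ and all coordinates of $\omega$ except $\omega_\nu$. Let $P_t$ be the distribution of the remaining data sets when $\omega_\nu=t$. Let $Q$ be their distribution when the $\nu$-th summand of $m_\omega$ is deleted. By (17) and (18), the Kullback–Leibler divergence satisfies
$${\rm KL}(P_t,Q)\lesssim\sum_{j\text{ remaining}}\frac{\epsilon v}{L\tau_j}\lesssim\epsilon\log J .$$
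For small $\epsilon$ this is at most $(\log J)/4$. By Fano's inequality (cf. Tsybakov (2009), Chapter 2), every guess of $\omega_\nu$ has average error probability at least
$$1-\frac{\max_t{\rm KL}(P_t,Q)+\log2}{\log J}\ge\frac14 .$$

Given an estimate $\hat m$, guess the $t$ for which $m_0+\psi_{\nu,t}$ is closest to $\hat m$ in $L_2$ on the cells belonging to $\nu$. By (17), a wrong guess implies a squared error $\gtrsim\epsilon v/L$ on these cells. Averaging over $\omega$ and summing over $\nu$ gives $R(S)\gtrsim v$.

*Proof of (7).* Let $r=\Delta_j^2+N_j^{-\gamma}+\tau_j^{2p/(2p+1)}$. If $r\le1$, apply Lemma 1 b) to the points $(r^{-1/(2p)},r^{-1/(2p)})$ and $(N_j,1)$. This gives $\rho(\{j\})\le2r$. For the lower bound, evaluate (5) at $(1,1)$, at $(2N_j,1)$ and, if $0<\tau_j\le1$, at $M=\ell=\tau_j^{-1/(2p+1)}$. □

### 4.6 Proof of Theorem 1

Let $\rho=\rho(\{1,\dots,K\})$ and $\rho^{(k)}=\min_{1\le|S|\le k}\rho(S)$. By Theorem 2 these are of the order of $R$ and $R_k$. Note that $\Psi_k$ changes by a bounded factor when its argument does.

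*The case $q\ge2$.* Here $a=0$, and we may assume $\rho<1/2$. Put $M=(2\rho)^{-1/(2p)}$, so that $G(M,M)=G(M,1)=2\rho$. By (6), some $j$ has $N_j\ge M$ and $\Delta_j^2+\tau_jH(M,M)\le\rho$. Lemma 1 b), applied to $(M,M)$ and $(M,1)$, gives $\rho(\{j\})\le4\rho$. This proves (3).

*The case $q<2$.* Here $a>0$. Put $\beta=a/(1+a)=1-q/2$. For small $r>0$ define
$$\Lambda=\log^\kappa(e/r),\qquad A=\big(r^{-1/(2p)}/\Lambda\big)^{1/k},\qquad u=A^{1/(1+a)},\qquad s=\Psi_k(r).$$
Then
$$s/r=A^{-\beta}=u^{-a}=u/A .$$
We place $k+1$ points on the curve $G=r$ by setting
$$\ell_0=\Lambda A^k,\qquad\ell_i=A^{k-i}\quad(1\le i\le k),\qquad M_i=(r\ell_i^a)^{-1/\gamma}\quad(0\le i\le k).$$
Thus $\ell_k=1$ and
$$r^{-1/(2p)}=\ell_0=M_0\le M_1\le\dots\le M_k\le1/r .$$
Put $D_i=\Lambda A^{k-i}$ for $0\le i\le k$.

If $i\ge1$, $M\in[M_i/2,M_i]$ and $\ell\in[\ell_i,u\ell_i]$, then $A^\beta/2\le M/\ell\le1/r$. There is a constant $r_0\in(0,1]$ such that $A^\beta/2$ exceeds a fixed positive power of $1/r$ for all $r\le r_0$. For such $r$, all these points $(M,\ell)$ lie in $\mathcal T$ and satisfy $\log^\kappa(eM/\ell)\asymp\Lambda$. Since also $H(M_0,\ell_0)=D_0$, we obtain
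$$G(M_i,\ell_i)=r,\qquad H(M_i,\ell_i)\asymp D_i\qquad(0\le i\le k),\tag{19}$$
and, for $1\le i\le k$ and $M\in[M_i/2,M_i]$,
$$G(M,u\ell_i)\asymp s,\qquad H(M,u\ell_i)\asymp uD_i=\frac sr\,D_{i-1}.\tag{20}$$

*Proof of a).* Take $r=r_0\rho^{(k)}/3$. Since $2r<\rho^{(k)}$, no indices $j_1,\dots,j_k$ satisfy the hypothesis of Lemma 1 b) for the points $(M_i,\ell_i)$. So there is an $i\in\{1,\dots,k\}$ such that every $j$ with $N_j\ge M_i$ has
$$\Delta_j^2+\tau_jH(M_{i-1},\ell_{i-1})>r .$$
By (19), (20) and $s\le r$, every such $j$ satisfies $\Delta_j^2+\tau_jH(M_i,u\ell_i)\gtrsim s$. Evaluating (5) at $(M_i,u\ell_i)$ gives $\rho\gtrsim s=\Psi_k(r)$, which is (3). Dropping the logarithmic factor gives (4).

*Proof of b).* Let $r\le r_0$. Take equidistant designs, $\Delta_j=0$, and
$$N_j=\lceil M_j\rceil-1\quad(1\le j\le k),\qquad N_{k+1}=\lceil s^{-1/\gamma}\rceil .$$
Choose the noise levels such that
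$$\tau_1=0,\qquad\tau_j=r/D_{j-2}\quad(2\le j\le k+1).$$
Since $M_j\ge2$, we have $M_j/2\le N_j<M_j$ for $j\le k$.

Remove any data set $j$, and evaluate (5) at $(M_{j-1},\ell_{j-1})$, where $G$ equals $r$. The data sets $i<j$ have $N_i<M_{j-1}$. By (19), the data sets $i>j$ satisfy
$$\tau_iH(M_{j-1},\ell_{j-1})\asymp r\,D_{j-1}/D_{i-2}\ge r .$$
Hence $R_k\gtrsim r$.

Next apply Lemma 1 b) to the data sets $1,\dots,k+1$ and the points
$$(s^{-1/(2p)},s^{-1/(2p)}),\quad(N_1,u\ell_1),\quad\dots,\quad(N_k,u\ell_k),\quad(N_{k+1},1).$$
At each of them $G\lesssim s$. Moreover $\tau_1=0$, and (20) gives $\tau_{j+1}H(N_j,u\ell_j)\asymp s$ for $1\le j\le k$. Hence $R\lesssim s=\Psi_k(r)$.

By part a) we now have $\Psi_k(R_k)\lesssim R\lesssim\Psi_k(r)$. Up to a constant factor, $\Psi_k(t)/t$ is nondecreasing on $(0,1]$, so this forces $R_k\lesssim r$. Therefore $R_k\asymp r$ and $R\asymp\Psi_k(r)$. □

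### 4.7 Proof of Theorem 3 b)

Both halves of the first data set satisfy (2) with sample size $n/2$. Let $\rho$ and $\rho'$ be the values of (5) for all data sets before and after removing the odd half. Comparing the points $(M,\ell)$ and $(2M,\ell)$ shows $\rho'\le2^\gamma\rho$. By (16), or trivially if $\rho'=1$, there is a nonrandom set $S^*$ whose estimate $m^*=m_{S^*}$ satisfies $\mathbf E\|m^*-m\|^2\lesssim\rho$.

Let $\|\cdot\|_o$ and $\langle\cdot,\cdot\rangle_o$ be the empirical norm and inner product on the odd half. With $0/0=0$, put
$$Z=\max_S\frac{|\langle\sigma_1W_{1,\cdot},\,m_S-m^*\rangle_o|}{\|m_S-m^*\|_o}.$$
The estimates $m_S$ are independent of the odd half, so $\mathbf EZ^2\le2^{K+1}\sigma_1^2/n$. By the definition of $\bar m$,
$$\|\bar m-m\|_o^2\le\|m^*-m\|_o^2+2Z\|\bar m-m^*\|_o\le\tfrac32\|m^*-m\|_o^2+\tfrac12\|\bar m-m\|_o^2+4Z^2 .$$
Thus $\|\bar m-m\|_o^2\le3\|m^*-m\|_o^2+8Z^2$.

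The functions in $\mathcal F$ have uniformly bounded total variation. For $\mathcal F_{p,q}$ this follows from Taylor's formula and equivalence of norms on polynomials. By (10), $\|f-m\|_o^2$ and $\|f-m\|^2$ therefore differ by at most a constant times $1/n$, uniformly in $f\in\mathcal F$. Taking expectations and using $\rho\asymp R$ completes the proof. □
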